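\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\YY}{\mathcal{Y}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{\bf Four Compliance Groups Identify the Complier Average Causal Effect with
Nonignorable Missing Outcomes on an Unknown Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a continuous outcome influences its own missingness, the complier average causal effect is known to be identifiable under parametric outcome models. We show that no part of the model has to be parametric. A trial with two-sided noncompliance contains four groups: always-takers, never-takers, treated compliers and untreated compliers. Suppose that, on an unknown scale, their outcomes are shifts of one unknown log-concave density, and let the response probability be an arbitrary positive function of the outcome. If the four shifts are distinct and the density satisfies a mild curvature condition, the data determine the map from untreated to treated complier quantiles. Unless the shifts lie in an arithmetic progression, the data also determine all four outcome distributions, the missing data mechanism and the complier average causal effect. In the exceptional case the step of the progression bounds the ambiguity. The number four is sharp. Three groups do not suffice, although they do if the response probability is assumed to be bounded away from zero. We also give a consistent estimator and a confidence interval with finite-sample coverage.

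\bigskip
\noindent{\bfseries Key Words:} Maximum principle; Missing not at random; Noncompliance; Principal stratification; Shadow variable; Transformation model.
\end{abstract}

\section{Introduction}

Participants in a randomized trial may take a treatment other than the one assigned, and may leave before their outcomes are recorded. The first problem leads to the complier average causal effect ($CACE$) as the estimand (Angrist et al., 1996). The second can make this estimand unidentifiable, particularly when participants leave because of the outcome that was to be measured.

Frangakis and Rubin (1999) identified $CACE$ under latent ignorability, which excludes such dependence. Chen et al.\ (2009) and Imai (2009) allowed outcome-dependent nonignorable (ODN) missingness for discrete outcomes, and Zuo et al.\ (2024) examined a wider collection of mechanisms. For continuous outcomes, Chen, Ding, Geng and Zhou (2014) observed that an ODN mechanism cancels from the likelihood ratios between compliance groups. They used these ratios to identify $CACE$ when the outcome follows a known exponential family. They also pointed out that some restriction on the outcome is unavoidable, and their simulation with uniform outcomes shows that a wrong family can cause a large bias. Their likelihood ratios are our starting point, and we ask whether the restriction has to be parametric.

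The general literature on nonignorable missingness does not answer this question. In its language, the compliance group is a shadow variable with four values. Nonparametric identification of the outcome distribution by a shadow variable rests on completeness (D'Haultf\oe uille, 2010; Miao et al., 2024), which fails when that variable has finitely many values and the outcome is continuous. The alternative condition of Li et al.\ (2023) then covers only a finite-dimensional space of moments. Other results use a parametric model for the outcome (Tang et al., 2003; Zhao and Ma, 2022), for the mechanism (Wang et al., 2014), or for both (Miao et al., 2016). For outcome-dependent selection, Zhang et al.\ (2016) studied additive noise on a known scale, and Qiu et al.\ (2026) verified a general criterion for several specified families. The closest model to ours is that of Chen, Lin, Yao and Zhou (2014), who allowed an unknown transformation, an unknown log-concave error and arbitrary response-biased sampling. Their method needs continuously distributed covariates, and it recovers the direction of a coefficient vector but not the outcome distribution or the size of an effect.

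We prove that the four groups supplied by noncompliance identify three unknown functions at once: the scale of the outcome, the error density and the missing data mechanism. No covariate is used. The model contains the homoskedastic normal, lognormal and exponential examples of Chen, Ding, Geng and Zhou (2014), as well as the proportional hazards and proportional odds models. The analyst need not know which of these, if any, is correct.

Section~\ref{sec:notation} sets out the model. Section~\ref{sec:main} states the results on identifiability, sharpness and estimation, and Section~\ref{sec:discussion} discusses their scope. The Appendices contain the proofs.

\section{Notation and Assumptions}\label{sec:notation}

Let $Z$ be the binary assignment, $D$ the binary treatment received, $Y$ an outcome in an open interval $\YY$, and $R$ the indicator that $Y$ is recorded. We observe $N$ independent copies of $(Z,D,R,RY)$. The first six assumptions are those of Chen, Ding, Geng and Zhou (2014), with the positivity requirements made explicit.

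\begin{description}
\item[Assumption 1 (Stable unit treatment values):] Each subject has well-defined potential values $D(z),Y(z),R(z)$, and the realized values are those at $z=Z$.
\item[Assumption 2 (Randomization):] $Z$ is independent of the potential values, and $\xi=P(Z=1)$ lies in $(0,1)$.
\item[Assumption 3 (Monotonicity):] $D(1)\ge D(0)$.
\end{description}

The compliance status $U$ equals $a$, $n$ or $c$ according as $\{D(0),D(1)\}$ is $(1,1)$, $(0,0)$ or $(0,1)$. Write $\omega_u=P(U=u)$. The target is $CACE=E\{Y(1)-Y(0)\mid U=c\}$, and statements about it presume that the two complier means exist.

\begin{description}
\item[Assumption 4 (Two-sided noncompliance):] $\omega_a,\omega_n,\omega_c>0$.
\item[Assumption 5 (Compound exclusion restrictions):] Given $U=a$ or $U=n$, the law of $\{Y(z),R(z)\}$ is the same for $z=0$ and $z=1$.
\item[Assumption 6 (ODN missingness):] $P(R=1\mid Y=y,Z,D,U)=\rho(y)$ for a measurable function $\rho:\YY\to(0,1]$.
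\end{description}

There are thus four outcome laws $P_g$, with distribution functions $F_g$, indexed by $g\in\{a,n,0c,1c\}$. Here $zc$ denotes compliers assigned to $z$.

\begin{description}
\item[Assumption 7 (Shifts on an unknown scale):] There are an increasing homeomorphism $H:\YY\to\RR$, real numbers $\nu_g$, and a distribution function $F$ with a positive log-concave density $f$ on $\RR$, such that
\begin{equation}\label{eq:model}
F_g(y)=F\{H(y)+\nu_g\}.
\end{equation}
\end{description}

All of $H$, $f$, $\rho$ and $\nu=(\nu_g)$ are unknown. The triple $(H,f,\nu)$ is defined only up to the choice of origins and of a unit on the transformed scale. The treatment effect may vary with the outcome: the map from untreated to treated complier quantiles is
\[
T(y)=F_{1c}^{-1}\{F_{0c}(y)\}=H^{-1}\{H(y)+\nu_{0c}-\nu_{1c}\}.
\]

Let $\Theta$ be the set of all $\theta=(\xi,\omega,H,f,\nu,\rho)$ allowed by Assumptions 1 to 7. The last assumption is imposed on the true value $\theta_0$ only, and not on its competitors in $\Theta$. Derivatives of convex functions are right derivatives.

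\begin{description}
\item[Assumption 8 (Regular curvature):] Let $W=-\log f$. For all $0<h<K$ there is a constant $C$ such that
\[
W'(t+K)-W'(t-K)\le C\{W'(t+h)-W'(t-h)\}\qquad\text{for all }t\in\RR.
\]
\end{description}

Assumption 8 implies that $W$ is strictly convex, and for strictly convex $W$ it restricts only the tails. It holds whenever $\log W''$ is Lipschitz, and hence for the normal, logistic, extreme value and log-gamma densities. It also holds for $f(t)\propto\exp(-|t|^p)$ with $p>1$.

\section{Nonparametric Identifiability and Estimation}\label{sec:main}

\subsection{Identifiability with Four Groups}

Define the subprobability measures $Q_g(dy)=\rho(y)P_g(dy)$. We have $\omega_a=P(D=1\mid Z=0)$ and $\omega_n=P(D=0\mid Z=1)$, and the decomposition of Imbens and Rubin (1997) gives
\begin{equation}\label{eq:Q}
\begin{aligned}
P(D=1,R=1,Y\in\cdot\mid Z=0)&=\omega_aQ_a,\\
P(D=0,R=1,Y\in\cdot\mid Z=1)&=\omega_nQ_n,\\
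P(D=1,R=1,Y\in\cdot\mid Z=1)&=\omega_aQ_a+\omega_cQ_{1c},\\
P(D=0,R=1,Y\in\cdot\mid Z=0)&=\omega_nQ_n+\omega_cQ_{0c}.
\end{aligned}
\end{equation}
Two parameter values therefore give the same observed law exactly when they share $\xi$, $\omega$ and all the $Q_g$. We then call them \emph{equivalent}.

Let $\delta$ be the largest positive number of which every true difference $\nu_g-\nu_{g'}$ is an integer multiple, and put $\delta=0$ if there is no such number. If the ordered shifts are normalized to $0<\beta_2<\beta_3<1$, then $\delta>0$ only on the countable set where $\beta_2$ and $\beta_3$ are both rational.

\begin{theorem}\label{thm:four}
Let $\theta_0$ satisfy Assumptions 1 to 8, with four distinct shifts. Let $\tilde\theta\in\Theta$ be equivalent to $\theta_0$.
\begin{enumerate}
\item[(a)] The vector $\tilde\nu$ is an increasing affine function of $\nu$, and $\tilde T=T$.
\item[(b)] If $\delta=0$, then $\tilde P_g=P_g$ for all $g$, $\tilde\rho=\rho$ almost surely, and $(\tilde H,\tilde f)$ equals $(H,f)$ up to origins and unit. In particular, $CACE$ is identifiable.
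\item[(c)] If $\delta>0$, then for all $g$ and $y$,
\[
F\{H(y)+\nu_g-\delta\}\le\tilde F_g(y)\le F\{H(y)+\nu_g+\delta\}.
\]
\end{enumerate}
\end{theorem}

By (a), $CACE$ is also identifiable for $\delta>0$ if the true $T$ is a translation, as it is when $H$ is linear. The condition in (b) cannot be dropped, however. Suppose that $\delta>0$, $f$ is normal and $\sup\rho<1$. For small $\epsilon$, the density proportional to $f(t)\exp\{\epsilon\cos(2\pi t/\delta)\}$ is log-concave. It multiplies all four laws by the same factor, which can be absorbed into $\rho$. An irrationality condition of a similar kind appears in the work of Tedesco (2026) on dependent censoring.

With only four shifts, one cannot differentiate with respect to the shift, as is usual for transformation models (Horowitz, 1996). Our proof starts instead from the symmetry of $f(t+\nu_g+\nu_{g'})$ in $g$ and $g'$. This symmetry forces the discrepancy between two candidate scales to satisfy a monotone nonlinear difference equation. We show that its solutions cannot oscillate if the candidates have different relative shifts. A maximum principle near the mode of $f$ shows that they must oscillate, and this is where the fourth group is needed. The equation is of the type satisfied by discrete shock profiles (Jennings, 1974), and the device of following a local maximum backward comes from lap-number arguments for parabolic equations (Matano, 1982). No result from those theories is assumed.

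\subsection{Identifiability with Three Groups}

There are only three outcome laws if two shifts coincide, or if noncompliance is one-sided. In the latter case we replace $\omega_a>0$ by $\omega_a=0$ in Assumption 4 and delete group $a$.

\begin{theorem}\label{thm:three}
Suppose that the shifts take exactly three distinct values, with $\nu_{0c}\ne\nu_{1c}$.
\begin{enumerate}
\item[(a)] For any such shifts that are not equally spaced, there is a $\theta_0$ with these shifts and with $\YY=(0,1)$ that satisfies Assumption 8 and is equivalent to a $\tilde\theta\in\Theta$ with equally spaced shifts and a different $CACE$.
\item[(b)] If $\theta_0$ satisfies Assumption 8 and $\inf\rho>0$, the conclusions of Theorem~\ref{thm:four} hold for every equivalent $\tilde\theta\in\Theta$ with $\inf\tilde\rho>0$.
\end{enumerate}
\end{theorem}

Part (a) includes shifts with $\delta=0$. Four is therefore the exact number of groups needed when the mechanism is unrestricted. Part (b) obtains the relative shifts from the extreme tail, in the spirit of D'Haultf\oe uille and Maurel (2013). Its hypothesis excludes, for example, a nonconstant logistic or probit mechanism on $\YY=\RR$, which Theorem~\ref{thm:four} allows.

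\subsection{Estimation of $CACE$}

Let $\mathbb P_\theta$ be the observed law and $\mathbb P_N$ the empirical law. Let $\Delta(\mathbb P,\mathbb P')$ be the supremum of $|\mathbb P(A)-\mathbb P'(A)|$ over events $A$ of the forms $\{Z=z,D=d,R=0\}$ and $\{Z=z,D=d,R=1,Y\le y\}$. Define
\[
B(\theta)=\max_g\int\rho^{-1}\,dP_g ,
\]
the largest second moment of the inverse probability weight $R/\rho(Y)$ within a group.

Among the $\theta\in\Theta$ with $\Delta(\mathbb P_\theta,\mathbb P_N)\le N^{-1/2}\log N$, let $\hat\theta$ be any one whose value of $B$ is within $1$ of the infimum. If there is none, choose $\hat\theta$ arbitrarily. Given $\bar B<\infty$ and $\eta\in(0,1)$, let $I_N$ be the smallest closed interval containing $CACE(\theta)$ for all $\theta\in\Theta$ with
\[
B(\theta)\le\bar B,\qquad \Delta(\mathbb P_\theta,\mathbb P_N)\le\{2\log(2/\eta)/N\}^{1/2}.
\]

\begin{theorem}\label{thm:est}
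Let $\theta_0$ be as in Theorem~\ref{thm:four}, with $B(\theta_0)<\infty$.
\begin{enumerate}
\item[(a)] Almost surely, $\limsup_N\max_g\sup_y|\hat F_g(y)-F_g(y)|\le\delta\max f$. In particular, if $\delta=0$ and $\YY$ is bounded, then $CACE(\hat\theta)\to CACE(\theta_0)$ almost surely.
\item[(b)] Let $\YY$ be bounded and $B(\theta_0)\le\bar B$. For every $N$, the interval $I_N$ covers $CACE(\theta_0)$ with probability at least $1-\eta$. If $\delta=0$, its length tends to zero almost surely.
\end{enumerate}
\end{theorem}

No smoothness or compactness is assumed for $H$ or $\rho$. The coverage statement uses neither Assumption 8 nor the distinctness of the shifts, so it remains true where identification fails.

\section{Discussion}\label{sec:discussion}

Under ODN missingness, noncompliers carry information about the treatment effect. Always-takers and never-takers are subject to the same missing data mechanism as compliers, and together they allow a parametric outcome model to be replaced by the shape restriction \eqref{eq:model}. The proof of Theorem~\ref{thm:four} uses only the ratios $dQ_g/dQ_{g'}$. It therefore applies to any fully observed shadow variable with four distinct levels of effect, such as the arm of a four-arm trial. It also applies within levels of baseline covariates.

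Assumption 7 remains substantive. It excludes heteroskedastic normal outcomes and gamma outcomes with different shapes, so it does not contain every exponential family considered by Chen, Ding, Geng and Zhou (2014). We do not know whether Assumption 8 can be weakened to strict log-concavity. Theorem~\ref{thm:est} gives no rate of convergence, and we have not developed an algorithm for its optimization problems. Because shifts with $\delta>0$ are dense, rates may depend on how well the relative shifts are approximated by rationals.

\section*{Appendices}

\subsection*{Appendix A: Proof of Theorem \ref{thm:four}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Number the groups $j=1,\dots,4$ in increasing order of their true shifts. Write $\beta_j$ for the true shifts and $\alpha_j$ for those of $\tilde\theta$. Put $W=-\log f$, $V=-\log\tilde f$ and $\phi=H\circ\tilde H^{-1}$, an increasing homeomorphism of $\RR$.

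Under either parameter value, $dQ_j/dQ_1$ has a continuous version, namely the likelihood ratio given by \eqref{eq:model}. Since $Q_1$ has full support, the two versions agree everywhere. Hence there is a continuous function $r$ with
\begin{equation}\label{eq:E}
W\{\phi(t)+\beta_j\}-V(t+\alpha_j)=r(t)\qquad(t\in\RR;\ j=1,\dots,4).
\end{equation}
For $i<j$, strict convexity of $W$ makes $V(t+\alpha_j)-V(t+\alpha_i)$ strictly increasing in $t$. As $V$ is convex, $\alpha_i<\alpha_j$. After changing origins and units, we may assume
\[
0=\alpha_1<\alpha_2<\alpha_3<\alpha_4=1,\qquad 0=\beta_1<\beta_2<\beta_3<\beta_4=1.
\]

Let $\psi(t)=\phi(t)-t$ and $x_j(t)=\phi(t+\alpha_j)-\beta_j$. Since $\phi$ increases,
\begin{equation}\label{eq:mono}
\psi(t)\le\psi(t')+t'-t\qquad(t\le t').
\end{equation}
For a fixed $i\in\{2,3\}$, write $\alpha=\alpha_i$ and $\kappa=\alpha_i-\beta_i$, and define
\begin{align*}
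e_-(t)&=x_i(t)-x_1(t)=\psi(t+\alpha)+\kappa-\psi(t),\\
e_+(t)&=x_4(t)-x_i(t)=\psi(t+1)-\psi(t+\alpha)-\kappa,\\
e(t)&=e_-(t)+e_+(t)=\psi(t+1)-\psi(t).
\end{align*}
For either choice of $i$,
\begin{equation}\label{eq:rec}
e(t+\alpha)=e_+(t)+e_-(t+1).
\end{equation}

\begin{lemma}\label{lem:sign}
(a) For each $t$, the differences $x_k(t)-x_j(t)$ with $j<k$ have a common sign $\sigma(t)\in\{-1,0,1\}$.
(b) If one of $e_-$, $e_+$ and $e$ tends to zero along a sequence of arguments, so do the other two.
\end{lemma}

\begin{proof}
Apply \eqref{eq:E} at $t+\alpha_k$ with index $j$, and at $t+\alpha_j$ with index $k$. The terms in $V$ coincide, so with $x_j=x_j(t)$,
\begin{equation}\label{eq:rdiff}
r(t+\alpha_k)-r(t+\alpha_j)=W(x_k+\beta_j+\beta_k)-W(x_j+\beta_j+\beta_k).
\end{equation}
For $j<k<l$, add these equations for $(j,k)$ and $(k,l)$, and subtract the one for $(j,l)$. The result is
\begin{equation}\label{eq:LM}
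L(x_k)-L(x_j)=M(x_l)-M(x_k),
\end{equation}
where
\begin{align*}
L(x)&=W(x+\beta_j+\beta_l)-W(x+\beta_j+\beta_k),\\
M(x)&=W(x+\beta_k+\beta_l)-W(x+\beta_j+\beta_l).
\end{align*}
Both functions are strictly increasing, so $x_k-x_j$ and $x_l-x_k$ have the same sign. The triples $(1,2,3)$ and $(2,3,4)$ give (a).

Now take the triple $(1,i,4)$. The derivatives $L'(x)$ and $M'(x)$ are increments of $W'$ over subintervals of $[x,x+2]$ of fixed positive lengths. By Assumption 8, there is a $C$ with $C^{-1}\le L'(x)/M'(x')\le C$ whenever $|x-x'|\le2$. If $|e_-(t)|\le1$, then \eqref{eq:LM} gives $\min\{1,|e_+(t)|\}\le C|e_-(t)|$. The same holds with $e_-$ and $e_+$ exchanged. Since $|e|=|e_-|+|e_+|$, (b) follows.
\end{proof}

Call $t-\alpha$ and $t-\alpha+1$ the left and right \emph{parents} of $t$. By Lemma~\ref{lem:sign}(a), $\psi(t)+\kappa$ lies between the values of $\psi$ at the two parents, and strictly so unless these values are equal.

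The next two lemmas concern the property
\begin{equation}\label{eq:U}
\sigma(t-1)\ge0\ \Longrightarrow\ \sigma(t)>0\qquad\text{for all }t\in\RR.
\end{equation}

\begin{lemma}\label{lem:peak}
If $\alpha_i>\beta_i$ for $i=2$ or $i=3$, then \eqref{eq:U} holds.
\end{lemma}

\begin{proof}
Use this $i$, so that $\kappa>0$. Call $t$ a \emph{peak} if $e(t-1)\ge0\ge e(t)$. We must show that there are no peaks.

\emph{Step 1: a sequence of peaks.} Let $t$ be a peak and put $s=t-\alpha$. By \eqref{eq:rec},
\[
e_+(s-1)+e_-(s)\ge0\ge e_+(s)+e_-(s+1).
\]
If $e(s)\ge0$, then $e(s+1)\le0$ and $s+1$ is a peak. If $e(s)<0$, then $e(s-1)>0$ and $s$ is a peak. In both cases, a parent with the larger value of $\psi$ is a peak. A peak $t_0$ thus yields peaks $t_0,t_1,\dots$, each a parent of the preceding one, for which $h_n=\psi(t_n)-n\kappa$ is nondecreasing.

\emph{Step 2: $h_n$ is bounded.} Let $u_0=t_0+1$. Let $u_{n+1}$ be the parent of $u_n$ with the smaller value of $\psi$, taking the right parent in a tie. Then $\psi(u_n)\le h_0+n\kappa$. The integer $u_n-t_n$ changes by at most one at each step. It could fall from $1$ to $0$ only if the left parent of $u_n$ were the peak $t_{n+1}$, and in that case our rule selects the right parent. Hence $u_n\ge t_n+1$. Symmetrically, starting from $v_0=t_0-1$, we get successive parents $v_n\le t_n-1$ with $\psi(v_n)\le h_0+n\kappa$.

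Consecutive terms of $v_n,\dots,v_0,t_0,u_0,\dots,u_n$ are at most $1$ apart, so some term lies in $[t_n,t_n+1]$. At every term, $\psi\le h_0+n\kappa$. By \eqref{eq:mono}, $h_n\le h_0+1$.

\emph{Step 3: $\psi$ flattens near the peaks.} By Step 2, $h_{n+1}-h_n\to0$. This difference equals $e_+(t_n-\alpha)$ or $-e_-(t_n-\alpha)$, so Lemma~\ref{lem:sign}(b) gives $e(t_n-\alpha)\to0$. We claim that, for every fixed $l\ge1$,
\begin{equation}\label{eq:flat}
e(t_n-l\alpha+k)\to0\qquad(k=0,\dots,l-1).
\end{equation}
The case $l=1$ has just been shown. Assume the claim for $l$, and put $s_n=t_n-(l+1)\alpha$. By \eqref{eq:rec},
\[
e_+(s_n+k)+e_-(s_n+k+1)\to0\qquad(k=0,\dots,l-1).
\]
Also $t_{n+l}-\alpha=s_n+k_n$ for some $k_n\in\{0,\dots,l\}$, so $e(s_n+k_n)\to0$. Split the sequence according to the value of $k_n$. On each subsequence, the last display and Lemma~\ref{lem:sign}(b) carry the convergence $e(s_n+k)\to0$ from any $k$ to its neighbors. This proves the claim for $l+1$.

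By iterating the parent relation, $\psi(t_n)+l\kappa$ lies between the least and the greatest of $\psi(t_n-l\alpha+k)$, $0\le k\le l$. Thus \eqref{eq:flat} implies
\[
\psi(t_n-l\alpha+\lfloor l\alpha\rfloor)-\psi(t_n)\to l\kappa .
\]
The left side is at most $1$ by \eqref{eq:mono}. Taking $l>1/\kappa$ gives a contradiction.
\end{proof}

\begin{lemma}\label{lem:mode}
Property \eqref{eq:U} cannot hold.
\end{lemma}

\begin{proof}
Suppose that it does. Let $\mu$ be the minimizer of $W$, and let $J=\phi^{-1}([\mu-1,\mu])$. Fix $t$ to be the largest maximizer of $r$ on the compact interval $J$. Put
\[
s_j=t+\alpha_j,\qquad z_j=\phi(t)+\beta_j,\qquad\sigma_j=\sigma(t-\alpha_j),
\]
so that $z_1\le\mu\le z_4$. We compare $t$ with the points
\[
p_{jk}=t+\alpha_k-\alpha_j,\qquad q_{jk}=\phi^{-1}\{\phi(t)+\beta_k-\beta_j\}\qquad(j\ne k).
\]
Since $\phi(p_{jk})-\phi(q_{jk})=x_k(t-\alpha_j)-x_j(t-\alpha_j)$, we have
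\begin{equation}\label{eq:pq}
\sgn(p_{jk}-q_{jk})=\sgn\{\phi(p_{jk})+\beta_j-z_k\}=\sigma_j\sgn(k-j).
\end{equation}
Equation \eqref{eq:E}, with index $j$ at the new point and index $k$ at $t$, gives
\begin{align}
r(p_{jk})-r(t)&=W\{\phi(p_{jk})+\beta_j\}-W(z_k),\label{eq:rp}\\
r(q_{jk})-r(t)&=V(s_k)-V(q_{jk}+\alpha_j).\label{eq:rq}
\end{align}
For $j\in\{2,3\}$, we record three consequences.
\begin{enumerate}
\item[(i)] If $\sigma_j>0$, then $p_{j1}$ lies to the left of $J$ and $p_{j4}$ to its right. Indeed $p_{j1}<t<p_{j4}$, and $r$ exceeds $r(t)$ at both points by \eqref{eq:pq} and \eqref{eq:rp}.
\item[(ii)] If $\sigma_j>0$ and $W(z_j)<W(z_k)$, then $q_{jk}\notin J$. Indeed $V(s_j)<V(s_k)$ by \eqref{eq:E}, and $q_{jk}+\alpha_j$ lies strictly between $s_j$ and $s_k$ by \eqref{eq:pq}. Convexity makes \eqref{eq:rq} positive.
\item[(iii)] At least one of $q_{j1}$ and $q_{j4}$ lies in $J$, because $q_{j1}<t<q_{j4}$ and $\phi(q_{j4})-\phi(q_{j1})=1$.
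\end{enumerate}

\emph{Case 1: $z_3\ge\mu$.} If $\sigma_4<0$, then $\phi(p_{43})+1>z_3\ge\mu$ and $p_{43}<t$. Then $p_{43}\in J$ and $r(p_{43})>r(t)$, which is impossible. So $\sigma_4\ge0$.

It follows that $\sigma_2,\sigma_3>0$. For if $\sigma(t-\alpha_i)\le0$ with $i\in\{2,3\}$, then $\sigma(t-\alpha_i-1)<0$ by \eqref{eq:U}, and \eqref{eq:rec} for this $i$ gives $\sigma_4=\sigma(t-1)<0$.

As $W(z_3)<W(z_4)$, (ii) and (iii) show that $q=q_{31}$ lies in $J$. By (i), $q>p_{21}$, and so $s_1<q+\alpha_2<q+\alpha_3$. Since $\phi(q)+\beta_3=z_1\le\mu$, equation \eqref{eq:E} at $q$ gives $V(q+\alpha_2)>V(q+\alpha_3)$. By convexity, $V(s_1)>V(q+\alpha_3)$. Hence $r(q)>r(t)$ by \eqref{eq:rq}, a contradiction.

\emph{Case 2: $z_3<\mu$.} If $\sigma_2\le0$, then $\phi(p_{23})+\beta_2\le z_3<\mu$ and $p_{23}>t$. Then $p_{23}\in J$ and $r(p_{23})\ge r(t)$, although $t$ is the largest maximizer. So $\sigma_2>0$.

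As $W(z_2)<W(z_1)$, (ii) and (iii) show that $q=q_{24}$ lies in $J$. Put $w=q+\alpha_2$, so that $w<s_4$ by \eqref{eq:pq}. We show that $w$ lies to the right of $J$. From $q_{21}>p_{21}$ we get
\[
\phi(q_{21}+\alpha_2)>\phi(t)=\phi(q_{21})+\beta_2,
\]
that is, $\sigma(q_{21})>0$. Hence $\phi(q_{21}+1)>\phi(q_{21})+1=\phi(q)$, and so $q-1<q_{21}$. Thus $\phi(q-1)<\phi(q)-1$, that is, $\sigma(q-1)>0$. Now \eqref{eq:U} gives $\sigma(q)>0$, and therefore $\phi(w)>\phi(q)+\beta_2=z_4\ge\mu$.

By \eqref{eq:E}, $V(t')<V(t'+\alpha_2)$ for every $t'$ to the right of $J$. This applies to $w$ and, by (i), to $p_{24}=s_4-\alpha_2$. So
\[
V(w)<V(w+\alpha_2),\qquad V(s_4-\alpha_2)<V(s_4).
\]
Convexity gives $V(w)<V(s_4)$, from the first inequality if $w<s_4-\alpha_2$ and from the second otherwise. Hence $r(q)>r(t)$ by \eqref{eq:rq}, a contradiction.
\end{proof}

Lemmas~\ref{lem:peak} and~\ref{lem:mode} show that $\alpha_i\le\beta_i$ for $i=2,3$. Equation \eqref{eq:E} and all our hypotheses are preserved when $\phi(t)$, $V(t)$, $W(t)$, $r(t)$, $\alpha_j$ and $\beta_j$ are replaced by
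\[
-\phi(-t),\quad V(1-t),\quad W(1-t),\quad r(-t),\quad 1-\alpha_{5-j},\quad 1-\beta_{5-j}.
\]
This gives the reverse inequalities. Therefore $\alpha_j=\beta_j$ for all $j$.

\begin{lemma}\label{lem:period}
If $\alpha_j=\beta_j$ for all $j$, then $\psi$ and $r$ are invariant under translation by each $\alpha_j$.
\end{lemma}

\begin{proof}
Take $i=2$; now $\kappa=0$. Call a continuous function \emph{balanced} if its value at every point lies between its values at the two parents, and strictly so unless these are equal. Thus $\psi$ is balanced.

Let $\Lambda$ be the closed subgroup of $\RR$ generated by $1$ and $\alpha$, and fix a coset $\Gamma$ of $\Lambda$. The iterated parents of $t$ form the set $t+S$, where $S=\{k-l\alpha:k,l\in\mathbb Z,\ 0\le k\le l\}$. The set $S$ equals $\Lambda$ if $\alpha$ is rational, and is dense in $\Lambda=\RR$ otherwise. Hence a balanced function that attains a maximum or a minimum on $\Gamma$ is constant on $\Gamma$.

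\emph{Step 1: along $\Gamma$, $\psi$ has limits in $[-\infty,\infty]$ at both ends.} Let $\psi^*(x)$ and $\psi_*(x)$ be its maximum and minimum on $\Gamma\cap[x,x+1]$. Let $x<x'<x''$. The largest maximizer of $\psi$ on $\Gamma\cap[x,x''+1]$ cannot lie in $(x+1,x'')$, because its right parent would be a larger maximizer. Hence $\psi^*(x')\le\max\{\psi^*(x),\psi^*(x'')\}$. So $\psi^*$ is quasiconvex and therefore eventually monotone, and the same holds for $-\psi_*$. Let $m^*\ge m_*$ be the limits of $\psi^*$ and $\psi_*$ at $+\infty$.

Suppose that $m^*>m_*$. By \eqref{eq:mono}, $\psi^*(x)\le\psi_*(x+1)+2$, so both limits are finite. Choose $t_n\to\infty$ in $\Gamma$ with $\psi(t_n)\to m^*$. The larger of the two parent values lies between $\psi(t_n)$ and $m^*+o(1)$. By Lemma~\ref{lem:sign}(b), both parent values tend to $m^*$. By induction, $\psi(t_n+s)\to m^*$ for every $s\in S$. For any $\epsilon>0$, finitely many intervals $[s,s+\epsilon]$ with $s\in S$ cover $\Lambda\cap[0,1]$. Then \eqref{eq:mono} gives $m_*=\lim\psi_*(t_n)\ge m^*-\epsilon$, which is false for small $\epsilon$. So $m^*=m_*$. The argument at $-\infty$ is the same.

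\emph{Step 2: the two limits agree.} Otherwise choose a real $c$ strictly between them, and put $\Omega(s)=W(s+c)-V(s)$. By \eqref{eq:E},
\[
\Omega(t+\alpha_j)=r(t)+W(t+\alpha_j+c)-W\{t+\alpha_j+\psi(t)\}.
\]
This is strictly increasing, constant or strictly decreasing in $j$ according as $c-\psi(t)$ is positive, zero or negative. Thus $\Omega$ is balanced. Moreover, $\Omega(t+1)-\Omega(t)$ has one strict sign near one end of $\Gamma$ and the opposite sign near the other. So $\Omega$ is nonconstant and attains a maximum or a minimum on $\Gamma$, which is impossible.

Since its two limits agree, $\psi$ attains a maximum or a minimum on $\Gamma$, and is constant there. The coset was arbitrary, so $e\equiv0$. By Lemma~\ref{lem:sign}(a), $x_j\equiv x_1$ for every $j$, which is the claim for $\psi$. The claim for $r$ follows from \eqref{eq:rdiff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
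We have shown that the normalized shifts agree. By Lemma~\ref{lem:period}, $\phi$ commutes with translation by any difference of shifts. As $H=\phi\circ\tilde H$, this gives $\tilde T=T$ and proves (a).

If $\delta=0$, the $\alpha_j$ generate a dense subgroup of $\RR$, so $\psi$ and $r$ are constant. Then \eqref{eq:E} reads $V(t)=W(t+\psi)-r$, and $r=0$ because both densities integrate to one. Hence $\tilde P_j=P_j$ and $\tilde\rho=dQ_1/dP_1=\rho$ almost surely. This proves (b).

If $\delta>0$, measured in the normalized unit, then $\psi$ and $r$ have period $\delta$. Under $\tilde P_j$, the variable $H(Y)+\beta_j=\phi\{\tilde H(Y)+\alpha_j\}$ has law $f(z)\lambda(dz)$, where $\lambda$ is the image of $e^{r(t)}dt$ under $\phi$. The measure $\lambda$ is $\delta$-periodic. Under $P_j$, the same variable has law $f(z)dz$. Both laws are therefore mixtures over $s\in[0,\delta)$ of the laws of $s+\delta K_s$, where $K_s$ is integer valued with $P(K_s=k)\propto f(s+k\delta)$.

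By log-concavity, $K_s$ decreases in the likelihood ratio order as $s$ increases. Also $K_{s+\delta}$ has the law of $K_s-1$. For $s\le s'\le s+\delta$, the quantile coupling thus satisfies $K_s-1\le K_{s'}\le K_s$, so $s+\delta K_s$ and $s'+\delta K_{s'}$ differ by at most $\delta$. Any two such mixtures can therefore be coupled within distance $\delta$, which gives (c).
\end{proof}

\subsection*{Appendix B: Proof of Theorem \ref{thm:three}}

\noindent\emph{Proof of (a).}
Choose the origin and unit so that the three shifts are $-b_1,0,b_2$, with $b_1,b_2\ge1$ and $b_1\ne b_2$. Let $f(z)\propto\exp(-\cosh z)$, which satisfies Assumption 8. Define
\begin{align*}
A_1(z)&=W(z)-W(z-b_1)=2\sinh(b_1/2)\sinh(z-b_1/2),\\
A_2(z)&=W(z+b_2)-W(z)=2\sinh(b_2/2)\sinh(z+b_2/2),
\end{align*}
and let $\Phi=A_2\circ A_1^{-1}$, an increasing diffeomorphism of $\RR$. We have $\Phi(x)>x$ for all $x$, because
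\[
2\{A_2(z)-A_1(z)\}=(e^{b_2}+e^{-b_1}-2)e^z+(e^{b_1}+e^{-b_2}-2)e^{-z}>0.
\]
The ratio $A_2'/A_1'$ increases from $(1-e^{-b_2})/(e^{b_1}-1)<1$ to $(e^{b_2}-1)/(1-e^{-b_1})>1$. So $\Phi$ is convex, and $\Phi'(x_0)=1$ for some $x_0$.

Put $\gamma=\Phi(x_0)-x_0$. Let $G(t)=x_0+\gamma t$ on $[0,1]$, and extend $G$ to $\RR$ by $G(t+1)=\Phi\{G(t)\}$. Since $\Phi'(x_0)=1$, the function $G$ is $C^1$, with $G'>0$. It is onto $\RR$ because $\Phi$ has no fixed point. As $\Phi$ is convex and $\Phi^{-1}$ is concave, $G$ is convex on $[0,\infty)$ and concave on $(-\infty,0]$.

On $[-1,0]$, let $v$ be the affine function with slope $\gamma$ and integral $x_0$. Extend it to $\RR$ by $v(t)=v(t-1)+G'(t)$. Then $v$ is continuous. By induction over unit intervals, using the convexity of $G$ on the right and its concavity on the left, $v$ is strictly increasing. Any primitive $V$ of $v$ is strictly convex and satisfies $V(t)-V(t-1)=G(t)$. As $G$ takes both signs, we can choose $V$ so that $\tilde f=e^{-V}$ is a density. The $C^1$ diffeomorphism $\phi=A_1^{-1}\circ G$ satisfies
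\[
V(t)-V(t-1)=A_1\{\phi(t)\},\qquad V(t+1)-V(t)=A_2\{\phi(t)\}.
\]

For any $H$, let $\tilde\theta$ have density $\tilde f$, scale $\tilde H=\phi^{-1}\circ H$ and shifts $-1,0,1$. By the last display, the two models have the same likelihood ratios between groups. Hence $d\tilde P_g/dP_g=w\circ H$ for a positive continuous function $w$ that depends neither on $g$ nor on $H$. With the same $\xi$ and $\omega$, the mechanisms $\rho=\min(1,w\circ H)$ and $\tilde\rho=\min\{1,1/(w\circ H)\}$ make the models equivalent.

The function $w$ is not identically $1$, because the two quantile maps between consecutive groups coincide under $\tilde\theta$ and differ under $\theta_0$. The signed measure
\[
\pi(dz)=\{w(z)-1\}\{f(z+\nu_{1c})-f(z+\nu_{0c})\}\,dz
\]
is therefore nonzero, since its second factor vanishes at one point only. Choose $z_0$ with $\pi\{(z_0,\infty)\}\ne0$, and let $H^{-1}(z)=[1+\exp\{-k(z-z_0)\}]^{-1}$. The two values of $CACE$ differ by $\int H^{-1}d\pi$, which is nonzero for large $k$. \qed

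\medskip
\noindent\emph{Proof of (b).}
Groups with equal true shifts have likelihood ratio one, so they also have equal shifts under $\tilde\theta$ and may be merged. Label the three groups $1,2,4$, and use the notation and normalization of Appendix A. The proofs of Lemmas~\ref{lem:sign} and~\ref{lem:period}, and the final argument of Appendix A, apply to this single triple. It remains to show that $\alpha_2=\beta_2$.

If $W'(\infty)$ is finite, letting $t\to\infty$ in \eqref{eq:E} gives $\alpha_jV'(\infty)=\beta_jW'(\infty)>0$ for $j=2,4$. Hence $\alpha_2=\beta_2$.

Suppose that $W'(\infty)=\infty$. The ratio $d\tilde P_j/dP_j=\rho/\tilde\rho$ is bounded away from zero and infinity. Applying this first to group $j$ and then to group $1$ shows that
\[
1-F\{\phi(t)+\beta_j\},\qquad 1-\tilde F(t+\alpha_j),\qquad 1-F\{\phi(t+\alpha_j)\}
\]
are within constant factors of one another. The hazard function of $F$ is at least $W'$, and so tends to infinity. Therefore $\phi(t+\alpha_j)-\phi(t)\to\beta_j$ as $t\to\infty$. Thus $\phi(t)/t\to\beta_j/\alpha_j$ for both $j=2$ and $j=4$, and again $\alpha_2=\beta_2$. \qed

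\subsection*{Appendix C: Proof of Theorem \ref{thm:est}}

\begin{lemma}\label{lem:closed}
Let $\theta_n\in\Theta$ satisfy $B(\theta_n)\le\bar B<\infty$ and $\Delta(\mathbb P_{\theta_n},\mathbb P_{\theta_0})\to0$. Then, for each $j$,
\[
\limsup_n\ \sup_y|F_{j,n}(y)-F_j(y)|\le\delta\max f.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:four}, it suffices to show that every subsequence has a further subsequence along which the $F_{j,n}$ converge uniformly to the distribution functions of some $\tilde\theta\in\Theta$ equivalent to $\theta_0$.

\emph{The outcome laws.} By \eqref{eq:Q}, the distribution function of $Q_{j,n}$ converges uniformly to that of $Q_j$. For measurable $0\le h\le1$, the Cauchy--Schwarz inequality gives
\[
\int h\,dQ_{j,n}\le\int h\,dP_{j,n}\le\Big(\bar B\int h\,dQ_{j,n}\Big)^{1/2}.
\]
So the $P_{j,n}$ are tight on $\YY$, and along a subsequence they converge weakly to laws $\tilde P_j$. The inequalities pass to the limit for continuous $h$, and then extend to indicators. Hence $Q_j\le\tilde P_j\ll Q_j$. In particular, $\tilde F_j$ is a homeomorphism of $\YY$ onto $(0,1)$, and $F_{j,n}\to\tilde F_j$ uniformly.

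\emph{The error densities.} Normalize $\theta_n$ so that $\nu_{1,n}=0$ and $f_n(0)=\max f_n=1$. Then $f_n(\pm2)\le e^{-1}$, since otherwise log-concavity would give $\int f_n\ge2(1-e^{-1})>1$. Hence $f_n(t)\le e^{-|t|/2}$ for $|t|\ge2$. By Helly's theorem and dominated convergence, a subsequence of $f_n$ converges pointwise and in $L^1$ to a log-concave density $\tilde f$. Let $O$ be the interior of its support. On $O$, the limit is positive and the convergence is locally uniform, by concavity of $\log f_n$.

\emph{The scales and shifts.} It follows that
\[
H_n+\nu_{j,n}=F_n^{-1}\circ F_{j,n}\to\tilde F^{-1}\circ\tilde F_j
\]
locally uniformly on $\YY$, where $F_n$ and $\tilde F$ are the distribution functions of $f_n$ and $\tilde f$. Thus $H_n\to\tilde H$ and $\nu_{j,n}\to\tilde\nu_j\in\RR$, and each $\tilde H+\tilde\nu_j$ is a homeomorphism of $\YY$ onto $O$. The ratios $dQ_{j,n}/dQ_{1,n}=f_n(H_n+\nu_{j,n})/f_n(H_n)$ converge locally uniformly, so
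\[
\frac{dQ_j}{dQ_1}=\frac{\tilde f(\tilde H+\tilde\nu_j)}{\tilde f(\tilde H)}=\frac{d\tilde P_j}{d\tilde P_1}.
\]
Since $Q_2\ne Q_1$, we have $\tilde\nu_2\ne0$. Then $O+\tilde\nu_2=O$ forces $O=\RR$. Finally, $\tilde\rho=dQ_1/d\tilde P_1$ has a version with values in $(0,1]$, and $Q_j=\tilde\rho\tilde P_j$ for every $j$. This defines the required $\tilde\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Embed the observed sample space in the real line by ordering it lexicographically. The events defining $\Delta$ become intervals. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) states that an empirical distribution function is at supremum distance more than $\epsilon$ from the true one with probability at most $2e^{-2N\epsilon^2}$. Hence
\[
P\{\Delta(\mathbb P_N,\mathbb P_{\theta_0})>\epsilon\}\le2e^{-N\epsilon^2/2}.
\]
This gives the coverage statement in (b).

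By the Borel--Cantelli lemma, almost surely $\Delta(\mathbb P_N,\mathbb P_{\theta_0})\le N^{-1/2}\log N$ for all large $N$. On this event, $B(\hat\theta)\le B(\theta_0)+1$ eventually and $\Delta(\mathbb P_{\hat\theta},\mathbb P_{\theta_0})\to0$. Lemma~\ref{lem:closed} gives (a), because $CACE=\int_\YY(F_{0c}-F_{1c})\,dy$ for bounded $\YY$. On the same event, the lemma applies to every sequence chosen from the sets that define $I_N$. If $\delta=0$, the values of $CACE$ along every such sequence converge to the true value. The length of $I_N$, taken to be zero when $I_N$ is empty, therefore tends to zero.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association}, 91, 444--455.
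\item Chen, H., Ding, P., Geng, Z. and Zhou, X. H. (2014). Semiparametric inference of the complier average causal effect with nonignorable missing outcomes. arXiv:1409.0895.
\item Chen, H., Geng, Z. and Zhou, X. H. (2009). Identifiability and estimation of causal effects in randomized trials with noncompliance and completely nonignorable missing data. \emph{Biometrics}, 65, 675--682.
\item Chen, K., Lin, Y., Yao, Y. and Zhou, C. (2014). Regression analysis with response-biased sampling. arXiv:1412.6608.
\item D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics}, 154, 1--15.
\item D'Haultf\oe uille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory}, 29, 213--224.
\item Frangakis, C. E. and Rubin, D. B. (1999). Addressing complications of intention-to-treat analysis in the combined presence of all-or-none treatment-noncompliance and subsequent missing outcomes. \emph{Biometrika}, 86, 365--379.
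\item Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica}, 64, 103--137.
\item Imai, K. (2009). Statistical analysis of randomized experiments with non-ignorable missing binary outcomes: an application to a voting experiment. \emph{Journal of the Royal Statistical Society, Series C}, 58, 83--104.
\item Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies}, 64, 555--574.
\item Jennings, G. (1974). Discrete shocks. \emph{Communications on Pure and Applied Mathematics}, 27, 25--37.
\item Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society, Series B}, 85. arXiv:2110.05776.
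\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1269--1283.
\item Matano, H. (1982). Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. \emph{Journal of the Faculty of Science, University of Tokyo, Section IA}, 29, 401--441.
\item Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association}, 111, 1673--1683.
\item Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS Journal of Data Science}, 1. arXiv:1509.02556.
\item Qiu, Y., Kova\v{c}evi\'c, F., Huang, S., Spirtes, P. and Locatello, F. (2026). Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430.
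\item Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika}, 90, 747--764.
\item Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
\item Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica}, 24, 1097--1116.
\item Zhang, K., Zhang, J., Huang, B., Sch\"olkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. \emph{Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence}.
\item Zhao, J. and Ma, Y. (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. \emph{Journal of the American Statistical Association}, 117. arXiv:1907.03682.
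\item Zuo, S., Ding, P. and Yang, F. (2024). Identifiability of the instrumental variable model with the treatment and outcome missing not at random. arXiv preprint.
\end{list}

\end{document}
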